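# Factorizable Joint Shift for Nested Sets of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorizable joint shift (FJS) cannot be identified from unlabelled target data, because every vector of target class priors is compatible with the observed feature distribution. We ask which of these candidate shifts remain factorizable when some of the features are dropped. Either all of them do, or their priors form a closed null set. For three or more classes, and under a mild condition on the retained features, all of them do if and only if the full posterior class probabilities arise from the reduced ones by a power transformation and multiplication with independent positive stable variables. For two classes, the exceptional cases are parametrised by complete Bernstein functions, and we determine exactly which sets of candidates can survive. Finally, we show that assuming FJS for both sets of features generically identifies the target distribution. No target labels are needed for this, nor any parametric or sparsity assumption on the feature factor.

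## 1. Introduction

A classifier learnt under a source distribution is often applied under a different target distribution of which only the features can be observed. Inference about the target labels then requires an assumption that links the two distributions. The standard choices are covariate shift and prior probability shift [1]. He et al. [2] combined them into factorizable joint shift (FJS), under which the density of the target with respect to the source is the product of a feature factor and a label factor.

Tasche [3] showed that FJS is not identifiable without target labels, and later concluded that it is unsuitable for estimating class priors unless it is constrained further [4]. The available constraints act directly on the factors. One may fix certain constants in the factorization [3,5], discretise the feature factor [2], let it depend on a few features only [6,7], or choose it from a parametric family [8].

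FJS is always stated relative to a set of features, and in practice the choice of this set is somewhat arbitrary. An analyst who assumes FJS for a long list of features might equally have assumed it for a short list. This raises the question studied here: *among the factorizable joint shifts that are compatible with the observed target features, which remain factorizable when features are dropped?*

If all of them remain factorizable, then correcting the posterior class probabilities to given priors commutes with dropping features. If exactly one does, then making the same assumption for both lists identifies the target distribution. We characterise the first situation and show that the second is generic among the shifts that are factorizable for both lists.

The closest earlier result concerns covariate shift. Tasche [9] proved that a reduced set of features inherits covariate shift for all target feature distributions if and only if it is sufficient for the full set. Here the target feature distribution is fixed, since it is observable, and the unobservable label factor varies. Sufficiency is then no longer necessary.

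A second line of work concerns random effects in logistic models. Wang and Louis [10] found the additive, independent random intercepts whose removal rescales a binary logistic model linearly. The positive stable construction for multinomial logit models appears in Cardell [11]. We assume neither additivity, independence nor linear rescaling. For three or more classes we derive all three properties, and for two classes we show that they can fail.

The paper is organised as follows:

- Section 2, "Setting the Scene", fixes the notation and describes all factorizable joint shifts with a given feature distribution.
- Section 3, "Nested Factorizable Joint Shift", introduces FJS for two sets of features and shows that either all candidates survive or almost none (Proposition 1).
- Section 4, "Which Candidates Survive?", characterises the survival of all candidates by positive stable laws (Theorem 1). It also gives a complete solution of the binary case (Theorem 2).
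- Section 5, "Identifiability without Target Labels", proves generic identifiability (Theorem 3) and gives a class of models that are always identified (Proposition 3).
- Section 6, "Conclusions", summarises the findings and lists open questions.

## 2. Setting the Scene

We work at population level, in the measure-theoretic setting of [3].

**Assumption 1.** $(\Omega,\mathcal F,P)$ is a probability space, with $P$ the source distribution. The classes $A_1,\dots,A_d\in\mathcal F$, $d\ge2$, partition $\Omega$. Sub-$\sigma$-algebras $\mathcal G\subset\mathcal H\subset\mathcal F$ are given, and $P[A_i\mid\mathcal H]>0$ for all $i$. The target feature distribution $\mu$ is a probability measure on $\mathcal H$ with density $h$ with respect to $P$.

Assumption 1 is in force throughout. The information set $\mathcal H$ represents all features and $\mathcal G$ the retained ones. The two vectors of source posterior probabilities,
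$$\eta=\bigl(P[A_i\mid\mathcal H]\bigr)_{i\le d},\qquad \zeta=\bigl(P[A_i\mid\mathcal G]\bigr)_{i\le d},$$
take values in the open simplex $\Delta=\{p\in(0,\infty)^d:\sum_i p_i=1\}$.

For $\mathcal K\in\{\mathcal G,\mathcal H\}$, let $\overline{\mathcal K}$ be the $\sigma$-algebra generated by $\mathcal K$ and the classes. A *target distribution* is a probability measure $Q\ll P$ on $\overline{\mathcal H}$ with $Q[A_i]>0$ for all $i$.

**Definition 1** ([2,3]). A target distribution is related to $P$ by *FJS on $\mathcal K$* if its density on $\overline{\mathcal K}$ has the form $g\sum_i w_i\mathbf 1_{A_i}$, with a $\mathcal K$-measurable $g\ge0$ and constants $w_i\ge0$.

Products, quotients and powers of vectors are taken componentwise. For $w\in(0,\infty)^d$ and $p\in\Delta$, write
$$T_wp=\frac{w\,p}{\langle w,p\rangle}$$
for the posterior correction of Saerens et al. [12]. Only the ratios of the weights matter, so we use $W=\{w\in(0,\infty)^d:w_d=1\}$, with coordinates $\theta_i=\log w_i$, $i<d$.

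The Jacobian of the first $d-1$ components of $T_wp$ with respect to $\theta$ is $\Sigma(T_wp)$, where $\Sigma(p)=(p_i\delta_{ij}-p_ip_j)_{i,j<d}$. This matrix is positive definite, and multiplying out shows that
$$\Sigma(p)^{-1}=N(1/p),\qquad\text{where } N(u)=(u_i\delta_{ij}+u_d)_{i,j<d}.\tag{1}$$

Part (i) of the next lemma restates Theorem 2 and Corollary 4 of [3]. Part (ii) is a standard fact of matrix scaling type [13].

**Lemma 1.**

(i) *The target distributions with feature distribution $\mu$ that are related to $P$ by FJS on $\mathcal H$ are exactly the measures $Q_w$, $w\in W$, given by*
$$Q_w[A_i\cap H]=E_\mu[\mathbf 1_H\,(T_w\eta)_i],\qquad H\in\mathcal H.\tag{2}$$

(ii) *The map $w\mapsto(Q_w[A_i])_{i\le d}$ is a diffeomorphism from $W$ onto $\Delta$.*

*Proof.* (i) In Definition 1, all $w_i$ are positive because all target priors are positive, and we may take $w_d=1$. Conditioning the density on $\mathcal H$ gives $g=h/\langle w,\eta\rangle$, and hence (2). Conversely, this choice of $g$ provides a density of $Q_w$.

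(ii) The first $d-1$ priors form the gradient of $\Psi(\theta)=E_\mu[\log\langle w,\eta\rangle]$. Its Hessian $E_\mu[\Sigma(T_w\eta)]$ is positive definite. Put $\theta_d=0$. For $\theta\ne0$ and $q\in\Delta$, bounded convergence gives
$$\lim_{t\to\infty}\Psi(t\theta)/t=\max_{i\le d}\theta_i>\langle q,\theta\rangle.$$
Hence the strictly convex function $\Psi(\theta)-\langle q,\theta\rangle$ has exactly one critical point. The inverse function theorem completes the proof. □

We call the measures $Q_w$ *candidates*. There is exactly one candidate for each vector of priors, and unlabelled data cannot distinguish between them.

## 3. Nested Factorizable Joint Shift

**Definition 2.** A target distribution is related to $P$ by *nested FJS* if it is related to $P$ by FJS both on $\mathcal H$ and on $\mathcal G$. In this case it is *identified* if no other such target distribution has the same restriction to $\mathcal H$.

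**Example 1.** Nested FJS holds in each of the following situations.

(i) FJS holds on $\mathcal H$ with a $\mathcal G$-measurable feature factor. This includes prior probability shift.

(ii) We have $\mathcal H=\sigma(X_1,X_2)$ and $\mathcal G=\sigma(X_1)$, and under $P$ the blocks $X_1,X_2$ are independent given the class. The target arises by sample selection with probability $g_1(X_1)\,g_2(X_2)\,w_i$ in class $i$. Dropping $X_2$ then replaces $g_2(X_2)\,w_i$ by the constant $E_P[g_2(X_2)\mid A_i]\,w_i$.

(iii) The class-conditional feature distributions are normal with a common non-singular covariance matrix $C$. In the target, all class means are translated by one vector $\delta$, and the priors change arbitrarily. The feature factor is $\exp(\delta^\top C^{-1}X)$. The same description applies to every subset of the coordinates.

In (ii) and (iii), the feature factor may depend on all features.

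Let $\mathcal S=\mathcal S(\mu)$ be the set of $w\in W$ for which $Q_w$ is related to $P$ by nested FJS. We say that these candidates *survive*. By Lemma 1(i), applied to $\mathcal G$, we have $w\in\mathcal S$ if and only if
$$E_\mu[T_w\eta\mid\mathcal G]=T_v\zeta\quad\mu\text{-a.s., for some }v\in W.\tag{3}$$
Condition (3) involves only $P$ and $\mu$, so it can be checked without target labels.

Both sides of (3) have the priors of $Q_w$ as their mean. The left-hand side corrects the full posterior to these priors and then drops features. The right-hand side drops features first and then corrects. Thus $\mathcal S=W$ means that the two operations commute for all priors.

For a probability measure $K$ on $\Delta$, define $m_K(w)=\int T_wp\,K(dp)$.

**Lemma 2.** *The function $m_K$ is real-analytic and determines $K$.*

*Proof.* On $\{\operatorname{Re}w_i>0\text{ for all }i\}$ the integrand is holomorphic, and it is locally bounded uniformly in $p$. This gives analyticity.

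The function $\ell(w)=\int\log\langle w,p\rangle\,K(dp)$ satisfies $\ell(\mathbf 1)=0$ and $w_i\,\partial\ell/\partial w_i=(m_K)_i$. It is therefore determined by $m_K$. The Taylor coefficients of $\ell(\mathbf 1+t)=\int\log(1+\langle t,p\rangle)\,K(dp)$ give all moments of $K$. These determine $K$ because $\Delta$ is bounded. □

Let $K_\omega$ be a regular conditional distribution of $\eta$ given $\mathcal G$ under $\mu$. Let $v_\omega(w)$ be the element of $W$ proportional to $m_{K_\omega}(w)/\zeta(\omega)$. Then $v_\omega$ is real-analytic, and
$$m_{K_\omega}(w)=T_{v_\omega(w)}\,\zeta(\omega).\tag{4}$$

**Proposition 1.** *There is an event $\Omega_0$ with $\mu[\Omega_0]=1$ such that*
$$\mathcal S=\{w\in W:\ v_\omega(w)=v_{\omega'}(w)\text{ for all }\omega,\omega'\in\Omega_0\}.\tag{5}$$
*This remains true if a null set is removed from $\Omega_0$. Either $\mathcal S=W$, or the priors of the surviving candidates form a relatively closed Lebesgue null set in $\Delta$.*

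*Proof.* By (3), $w\in\mathcal S$ if and only if $\omega\mapsto v_\omega(w)$ is almost surely constant. Choose $\Omega_0$ such that this map is constant on $\Omega_0$ for each $w$ in a countable dense subset of $\mathcal S$. By continuity it is then constant on $\Omega_0$ for each $w\in\mathcal S$. The reverse inclusion in (5) holds for any event of full measure.

Thus $\mathcal S$ is the common zero set of a family of real-analytic functions. It is closed, and it is a null set unless all these functions vanish identically. Lemma 1(ii) transfers this statement to the priors. □

## 4. Which Candidates Survive?

All candidates survive if $\mathcal G$ is trivial, or if $\mathcal G$ is *sufficient*, meaning that $\eta=\zeta$. Which other possibilities exist depends on the number of classes.

### 4.1. Three or More Classes

The next assumption asks that the retained features carry enough information about the classes.

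**Assumption 2.** Modulo $\mu$-null sets, the following hold:

(a) No ratio $\zeta_i/\zeta_j$ with $i\ne j$ is constant.

(b) The random variables $1/\zeta_1,\dots,1/\zeta_d$ span a space of dimension at least three.

Condition (b) requires $d\ge3$. For $d\ge3$, Assumption 2 holds whenever $\zeta$ has a Lebesgue density. However large $d$ is, it also suffices that $\zeta$ takes three values in general position, each with positive probability.

For $0<\tau\le1$, a positive random variable $V$ is called *$\tau$-stable* if $E[e^{-tV}]=\exp(-t^\tau)$ for $t\ge0$. For $\tau=1$ this means $V=1$.

**Theorem 1.** *Under Assumption 2, the following statements are equivalent:*

(i) *The priors of the surviving candidates form a set of positive Lebesgue measure.*

(ii) *All candidates survive.*

(iii) *There are constants $\tau\in(0,1]$ and $c\in W$ such that, under $\mu$ and conditionally on $\mathcal G$, the vector $\eta$ has the distribution of*
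$$\left(\frac{(c_i\zeta_i)^{1/\tau}\,V_i}{\sum_{j=1}^d(c_j\zeta_j)^{1/\tau}\,V_j}\right)_{i\le d},\tag{6}$$
*where $V_1,\dots,V_d$ are $\tau$-stable and independent of each other and of $\mathcal G$.*

*If (iii) holds, the weights in (3) are linked by $v=c\,w^\tau$.*

*Proof.* Statements (i) and (ii) are equivalent by Proposition 1.

The implication (iii) ⇒ (ii) is a known computation (cf. [11]) and does not use Assumption 2. For $a\in(0,\infty)^d$,
$$E\left[\frac{a_iV_i}{\langle a,V\rangle}\right]=\int_0^\infty E\bigl[a_iV_i\,e^{-t\langle a,V\rangle}\bigr]\,dt=\int_0^\infty\tau a_i^\tau t^{\tau-1}e^{-t^\tau\sum_ja_j^\tau}\,dt=\frac{a_i^\tau}{\sum_ja_j^\tau}.\tag{7}$$
The choice $a=w\,(c\zeta)^{1/\tau}$ gives (3) with $v=c\,w^\tau$.

Now assume (ii). By (5), the functions $v_\omega$, $\omega\in\Omega_0$, all equal one analytic function $v$. Let $J(\theta)$ be the Jacobian of $(\log v_i)_{i<d}$ with respect to $\theta$. Fix $w$ and write $m_\omega=T_{v(w)}\zeta(\omega)$. Differentiating (4) gives
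$$\int\Sigma(T_wp)\,K_\omega(dp)=\Sigma(m_\omega)\,J,\qquad\omega\in\Omega_0.\tag{8}$$

The left-hand side of (8) is symmetric. Multiplying from both sides by $\Sigma(m_\omega)^{-1}$ and using (1), we find that $J\,N(1/m_\omega)$ is symmetric. The map $N$ is linear, and $1/m_\omega$ is a positive multiple of $1/(v(w)\zeta(\omega))$. Hence $J\,N(u)$ is symmetric for every $u$ in
$$U=\operatorname{span}\{1/(v(w)\zeta(\omega)):\omega\in\Omega_0\}.$$

The space $U$ contains a positive vector. By (b) its dimension is at least three, and by (a) no two coordinate functionals are proportional on it. Lemma A1 in Appendix A therefore shows that $J(\theta)=\tau(\theta)I$ for a scalar $\tau(\theta)$.

Since $J$ is diagonal everywhere, $\log v_i$ depends on $\theta_i$ only. As $d-1\ge2$, the function $\tau(\theta)$ is then both a function of $\theta_1$ alone and a function of $\theta_2$ alone. So it is a constant $\tau$, and $v=c\,w^\tau$ for some $c\in W$.

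The left-hand side of (8) is positive definite. It also equals $\Sigma(m_\omega)$ minus the covariance matrix of $((T_wp)_i)_{i<d}$ under $K_\omega$. This gives $0<\tau\le1$.

By (4) and (7), the measure $K_\omega$ and the distribution of (6) at $\zeta=\zeta(\omega)$ have the same transform $m$. By Lemma 2 they are equal. □

Every $\tau\in(0,1]$ occurs. Draw $\zeta$ from any distribution on $\Delta$, define $\eta$ by (6) with $c=\mathbf 1$, and draw the class from $\eta$. By (7), this defines a source distribution whose posteriors on $\mathcal G=\sigma(\zeta)$ and $\mathcal H=\sigma(\zeta,\eta)$ are $\zeta$ and $\eta$. Statement (iii) then holds with $\mu=P|\mathcal H$.

For $\tau<1$ the distribution (6) has heavy tails, so a moment condition excludes it.

**Corollary 1.** *Suppose that Assumption 2 holds, that $h>0$, and that $E_\mu[1/\eta_1]<\infty$. Then either $\mathcal G$ is sufficient, or the priors of the surviving candidates form a null set.*

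*Proof.* If the priors do not form a null set, (6) holds. Conditionally on $\mathcal G$, the ratio $\eta_2/\eta_1\le1/\eta_1$ is then distributed as a positive multiple of $V_2/V_1$. This has infinite mean if $\tau<1$. Hence $\tau=1$ and $\eta=T_c\zeta$, which holds $P$-almost surely because $h>0$. Thus $\eta=E_P[\eta\mid\mathcal G]=\zeta$. □

The moment condition is satisfied if $\mathcal H$ is finite, and also in Example 1(iii).

**Proposition 2.** *Neither part of Assumption 2 can be omitted from Theorem 1. Statement (ii) can hold while (iii) fails, both for any $d\ge4$ under (b) alone and for any $d\ge3$ under (a) alone.*

For $d=3$, condition (b) implies (a). Proposition 2 is proved in Appendix B.1.

### 4.2. The Binary Case

Let $d=2$. We identify $w=(x,1)$ with $x\in(0,\infty)$, and we use the posterior odds $R=\eta_1/\eta_2$ and $r=\zeta_1/\zeta_2$. Regarding $K_\omega$ as the conditional distribution of $R$, we have
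$$v_\omega(x)=\frac{f_\omega(x)}{r(\omega)\,(1-f_\omega(x))},\qquad f_\omega(x)=\int\frac{xy}{1+xy}\,K_\omega(dy).\tag{9}$$

A *complete Bernstein function* is a holomorphic function on $\mathbb C\setminus(-\infty,0]$ that is non-negative on $(0,\infty)$ and has non-negative imaginary part on the upper half-plane. By Theorem 6.2 of [14], these are exactly the functions
$$a+bx+\int_{(0,\infty)}\frac{x}{x+t}\,\nu(dt),\qquad a,b\ge0,\quad\nu\ge0,\quad\int\frac{\nu(dt)}{1+t}<\infty.\tag{10}$$
Let $\mathcal B$ be the set of complete Bernstein functions $\psi$ with $\psi(0+)=0$ and $\psi(\infty)=\infty$. Each $\psi\in\mathcal B$ maps the upper half-plane, the lower half-plane and the positive axis into themselves.

For $\psi\in\mathcal B$ and $r>0$, the function $r\psi/(1+r\psi)$ is again a complete Bernstein function, with limits $0$ at $0$ and $1$ at $\infty$. In its representation (10), therefore, $a=b=0$ and $\nu$ is a probability measure. Let $K_{\psi,r}$ be the image of $\nu$ under $t\mapsto1/t$, so that
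$$\int\frac{xy}{1+xy}\,K_{\psi,r}(dy)=\frac{r\psi(x)}{1+r\psi(x)}.\tag{11}$$
Up to a weight and a change of variable, these are the classical Aleksandrov–Clark measures of $\psi$; see [15].

**Theorem 2.** *Let $d=2$.*

(i) *All candidates survive if and only if there is a $\psi\in\mathcal B$ such that, under $\mu$, the conditional distribution of $R$ given $\mathcal G$ is $K_{\psi,r}$.*

(ii) *Otherwise, $\mathcal S$ is at most countable and*
$$\sum_{x\in\mathcal S}\frac{\sqrt x}{1+x}<\infty.\tag{12}$$
*If in addition almost every $K_\omega$ is supported by at most $k$ points, then $|\mathcal S|\le2k-2$.*

(iii) *Suppose that, under $P$, the conditional distribution of $R$ given $\mathcal G$ has a strictly positive Lebesgue density on $(0,\infty)$, and that $0<P[G]<1$ for some $G\in\mathcal G$. Then every subset of $(0,\infty)$ that satisfies (12), including the empty set, equals $\mathcal S(\mu)$ for some $\mu$. So does $(0,\infty)$ itself.*

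*Proof.* (i) Each $f_\omega$ is a complete Bernstein function with limits $0$ and $1$, so $v_\omega\in\mathcal B$ by (9). If all candidates survive, let $\psi$ be the common value of the $v_\omega$ in (5). Then (9), (11) and Lemma 2 give $K_\omega=K_{\psi,r(\omega)}$. The converse follows from (11).

(ii) Choose $\omega,\omega'\in\Omega_0$ with $v_\omega\ne v_{\omega'}$. With the principal square root, the function
$$s\mapsto\frac1{1+\sqrt{v_\omega(s^2)}}-\frac1{1+\sqrt{v_{\omega'}(s^2)}}$$
is bounded and holomorphic on $\{\operatorname{Re}s>0\}$, and it is not identically zero. Its zeros therefore satisfy the Blaschke condition $\sum\operatorname{Re}s/(1+|s|^2)<\infty$ ([16], Chapter 11). They include $\sqrt x$ for each $x\in\mathcal S$, which proves (12).

If $K_\omega$ has at most $k$ support points, then $v_\omega(x)/x$ is a quotient of polynomials of degree at most $k-1$. Two different such quotients agree at no more than $2k-2$ points.

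(iii) Let $Z\subset(0,\infty)$ satisfy (12). Put $\varepsilon_z=1$ for $z\le1$ and $\varepsilon_z=-1$ for $z>1$, and define
$$\beta(x)=\prod_{z\in Z}\varepsilon_z\,\frac{\sqrt x-\sqrt z}{\sqrt x+\sqrt z}.$$
By (12), the product converges locally uniformly on $\mathbb C\setminus(-\infty,0]$. It satisfies $|\beta|\le1$, is real on $(0,\infty)$, and has zero set $Z$.

On the upper half-plane, $\operatorname{Im}\beta$ is harmonic and bounded by $1$ in absolute value, and it tends to $0$ on the positive axis. The maximum principle for bounded harmonic functions gives $|\operatorname{Im}\beta(x)|\le\arg(x)/\pi$ there. Consequently,
$$\psi_0(x)=\sqrt x\qquad\text{and}\qquad\psi_1(x)=\sqrt x\,e^{\beta(x)}$$
both map the upper half-plane into the sector $0<\arg\le\pi/2+1<\pi$. Both belong to $\mathcal B$, and on $(0,\infty)$ they agree exactly on $Z$.

The sector bound shows that $1/(1+r\psi_j(x))=\int t\,(x+t)^{-1}\nu(dt)$ is bounded on the upper half-plane. By Stieltjes inversion, $K_{\psi_j,r}$ has a Lebesgue density $k_j(r,\cdot)$, which can be chosen jointly measurable. Let $k_P(\omega,\cdot)$ be the conditional density of $R$ under $P$, and put
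$$h=\frac{\mathbf 1_G\,k_1(r,R)+\mathbf 1_{\Omega\setminus G}\,k_0(r,R)}{k_P(\cdot,R)}.$$
Then $E_P[h\mid\mathcal G]=1$. Under the resulting $\mu$, we have $v_\omega=\psi_1$ on $G$ and $v_\omega=\psi_0$ outside $G$. Hence $\mathcal S=Z$. Using $\psi_0$ on both events gives $\mathcal S=(0,\infty)$. □

The functions $\psi(x)=c\,x^\tau$ give the stable family (6), which for $d=2$ corresponds to the bridge distributions of [10]. Theorem 2(i) admits an infinite-dimensional family of further solutions. Some of them have finite support, so Corollary 1 has no binary analogue.

**Example 2.** Take $\psi(x)=x(x+2)/(2x+1)=\frac x2+\frac34\,\frac{x}{x+1/2}$. A partial fraction decomposition of (11) shows that $K_{\psi,r}$ has the two atoms
$$R_\pm=r+1\pm\sqrt{r^2+r+1},\qquad\text{with probabilities}\quad\frac12\Bigl(1\pm\frac{r-1}{\sqrt{r^2+r+1}}\Bigr).$$
Start from any distribution of $r$, and add one binary feature that moves the odds to $R_\pm$ with these probabilities. Since $\psi(1)=1$, the reduced odds of the resulting source distribution are indeed $r$. The added feature is informative for every value of $r$. Nevertheless, for $\mu=P|\mathcal H$, every candidate survives its removal.

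## 5. Identifiability without Target Labels

The empty set in Theorem 2(iii) shows that nested FJS can be refuted by unlabelled data. Under Assumption 1 this is impossible for FJS on $\mathcal H$ alone. The same theorem shows that nested FJS is not always identified. We now prove that such failures are exceptional.

Throughout this section, $Q=Q_{w^0}$ is related to $P$ by nested FJS. We write
$$\xi=T_{w^0}\eta,\qquad z=E_\mu[\xi\mid\mathcal G]=T_{v^0}\zeta$$
for its full and reduced posteriors. Let $\mathcal U$ be the open unit ball of the Banach space
$$\mathcal V=\{u\in L^\infty(\Omega,\mathcal H,\mu):E_\mu[u\,\xi\mid\mathcal G]=0\},$$
and define $dQ^u=(1+u)\,dQ$ for $u\in\mathcal U$.

The factor $1+u$ changes only the feature factor on $\mathcal H$, and $Q^u=Q$ on $\overline{\mathcal G}$. Hence every $Q^u$ is related to $P$ by nested FJS. These measures are all the uniformly small relative perturbations of the feature factor that preserve the joint distribution of the retained features and the class.

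**Theorem 3.** *Let $d\ge2$, and let $G_1,G_2,G_3\in\mathcal G$ be disjoint events of positive $\mu$-probability. Suppose that, for almost every $\omega\in G_1\cup G_2$, no non-zero quadratic form on $\mathbb R^d$ vanishes $K_\omega$-almost everywhere. Then the set of $u\in\mathcal U$ for which $Q^u$ is identified contains a dense $G_\delta$ subset of $\mathcal U$. If $\mathcal H$ is finite, it also has full Lebesgue measure in $\mathcal U$.*

See Appendix B.2 for the proof. Note that $Q^u$ is compared with all nested factorizable joint shifts that have the same feature distribution, whether or not they are close to $Q$.

**Remark 1.** If $h>0$, the hypotheses of Theorem 3 depend on the source distribution only. For $d=2$, the condition on $K_\omega$ says that its support has at least three points.

Two events instead of three would not suffice. In the proof of Theorem 2(iii), let $\mathcal G=\sigma(\{G\})$ and let $Z$ consist of two points. Then $\log\psi_1-\log\psi_0=\beta$ changes sign at both points, and two sign changes persist under all small perturbations $u$.

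For models such as those of Example 1(ii) and (iii), no perturbation is needed.

**Proposition 3.** *Suppose that $\mathcal H=\sigma(\mathcal G\cup\mathcal G')$, where $\mathcal G$ and $\mathcal G'$ are independent under each $Q[\,\cdot\mid A_i]$. Suppose also that these $d$ measures are linearly independent on $\mathcal G'$, and that the distribution of $\zeta$ under $\mu$ is not singular with respect to Lebesgue measure on $\Delta$. Then $Q$ is identified.*

*Proof.* Put $L_i=Q[A_i\mid\mathcal G']/Q[A_i]$, and let $\nu$ be the distribution of $L=(L_i)_{i\le d}$ under $Q$. The $L_i$ are linearly independent and have mean $1$. By conditional independence, $\xi=zL/\langle z,L\rangle$, and the conditional distribution of $L$ given $\mathcal G$ is $\langle z,l\rangle\,\nu(dl)$. In particular, $L_i>0$ almost surely.

Let $w\in\mathcal S$, with $v$ as in (3), and put $a=w/w^0$ and $\alpha=v/v^0$. Then (3) reads $E_\mu[T_a\xi\mid\mathcal G]=T_\alpha z$. Dividing the $i$-th component by $z_i$ gives
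$$a_i\int l_i\,\frac{\langle z,l\rangle}{\langle az,l\rangle}\,\nu(dl)=\frac{\alpha_i}{\langle\alpha,z\rangle},\qquad i\le d.\tag{13}$$

Both sides are analytic in $z\in\Delta$ and agree on a set of positive Lebesgue measure. Hence (13) holds on all of $\Delta$. Let $z\to(0,\dots,0,1)$. Since $a_d=\alpha_d=1$, dominated convergence gives $a=\alpha$.

Now fix $z\in\Delta$, multiply (13) by $z_i/a_i$, and sum over $i$. Using $\int\langle az,l\rangle\,\nu(dl)=\langle a,z\rangle$, we obtain
$$\int\frac{\langle z,l\rangle^2}{\langle az,l\rangle}\,\nu(dl)\ \int\langle az,l\rangle\,\nu(dl)=1=\left(\int\langle z,l\rangle\,\nu(dl)\right)^2.$$
This is the case of equality in the Cauchy–Schwarz inequality. So $\langle az,L\rangle$ is a constant multiple of $\langle z,L\rangle$. By linear independence all $a_i$ are equal, and therefore $w=w^0$. □

In Example 1(iii), write $X=(X_1,X_2)$ and $\mathcal G=\sigma(X_1)$, and let $\mathcal G'$ be generated by the residual $X_2-C_{21}C_{11}^{-1}X_1$. Proposition 3 applies if the class means of $X_1$ are affinely independent and those of the residual are distinct.

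Conditional independence of three blocks of features is a known route to inference without labels [17]. Proposition 3 uses two blocks together with nested FJS, and it does not require conditional independence of the competing candidates.

## 6. Conclusions

The non-identifiability of factorizable joint shift found in [3] depends on making the assumption for a single set of features. If it is made for two nested sets, the target distribution is generically determined by the source distribution and the target features. Nested FJS is a stronger assumption than FJS, but it can be refuted by unlabelled data and still allows all features to shift.

At the other extreme, the second assumption adds nothing exactly when posterior correction commutes with dropping features. With two classes this happens for a large family of distributions, indexed by complete Bernstein functions. With more classes and under Assumption 2, only the positive stable family remains.

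We leave the following questions open:

- For $d\ge3$, what are all solutions of $\mathcal S=W$ when the variables $1/\zeta_i$ span only two dimensions?
- Which null sets $\mathcal S$ can occur for $d\ge3$?
- How accurately can an identified target be estimated from finite samples by solving (3)?

## Appendix A. A Lemma on Quadratic Forms

**Lemma A1.** *Let $U\subset\mathbb R^d$ be a linear subspace of dimension at least three that contains a vector with positive entries. Suppose that no two coordinate functionals are proportional on $U$. If $J$ is a real matrix such that $J\,N(u)$ is symmetric for all $u\in U$, with $N$ as in (1), then $J$ is a multiple of the identity.*

*Proof.* Identify $\mathbb R^{d-1}$ with $H=\{x\in\mathbb R^d:\sum_ix_i=0\}$ by setting $x_d=-\sum_{i<d}x_i$. Then $x^\top N(u)\,y=\sum_{i\le d}u_ix_iy_i$. The hypothesis says that $M=J^\top$ is self-adjoint on $H$ for each of these bilinear forms.

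Fix a positive $u^0\in U$, and use the inner product $(x,y)=\sum_iu_i^0x_iy_i$ on $\mathbb R^d$. Then $H=e^\perp$, where $e$ is the unit vector proportional to $1/u^0$. Let $\Pi$ be the orthogonal projection onto $H$, and let $\mathcal D=\{\operatorname{diag}(u/u^0):u\in U\}$. For $D\in\mathcal D$, put $\bar D=\Pi D|_H$ and $a_D=\Pi De$. Then
$$Dx=\bar Dx+(a_D,x)\,e,\qquad x\in H.\tag{A1}$$
The operator $M$ is self-adjoint both for $(x,y)$ and for $(\bar Dx,y)$. Hence it commutes with every $\bar D$.

Any two matrices $D,D'\in\mathcal D$ commute. Applying (A1) to $\Pi DD'x=\Pi D'Dx$ gives
$$Cx:=(\bar D\bar D'-\bar D'\bar D)\,x=(a_D,x)\,a_{D'}-(a_{D'},x)\,a_D.$$

Suppose that $a_D$ and $a_{D'}$ are linearly independent. Then the range of $C$ is the plane they span, and on this plane $C$ is a non-zero multiple of a rotation by a right angle. Since $M$ commutes with $C$, it preserves the plane. Being self-adjoint, it has an eigenvector $x$ there, and $Cx$ is an orthogonal eigenvector with the same eigenvalue. So $M$ is a scalar on the plane.

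All entries of $e$ are non-zero, so $a_D=0$ only if $D$ is a multiple of the identity. Hence $H_0=\{a_D:D\in\mathcal D\}$ has dimension at least two. We have just shown that $M$ is a scalar on every plane in $H_0$. Therefore $M$ acts on $H_0$ as a single scalar $\lambda$.

The space $H_1=\ker(M-\lambda)$ contains $H_0$ and is invariant under all $\bar D$. By (A1) and the relation $De\in a_D+\mathbb Re$, the space $H_1+\mathbb Re$ is invariant under $\mathcal D$.

The set $\mathcal D$ contains the identity and separates the coordinates, so it generates the algebra of all diagonal matrices. This algebra maps $e$ onto $\mathbb R^d$. Thus $H_1+\mathbb Re=\mathbb R^d$, which means that $H_1=H$. □

## Appendix B. Proofs

### B.1. Proof of Proposition 2

**Omitting (a).** Take the source distribution constructed after Theorem 1, with $d-1\ge3$ classes, with $\tau<1$, and with $\zeta$ satisfying (b). Split the last class in two by an independent fair coin, and let $\mu=P|\mathcal H$. Condition (b) still holds.

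Put $\bar w=(w_{d-1}+w_d)/2$. By (7), condition (3) holds for every $w$, with $v$ proportional to
$$(w_1^\tau,\dots,w_{d-2}^\tau,\ \bar w^{\tau-1}w_{d-1},\ \bar w^{\tau-1}w_d).$$
However, $\eta_{d-1}=\eta_d$, while $\eta_1/\eta_2$ is not constant given $\mathcal G$. No distribution of the form (6) has both properties.

**Omitting (b).** Choose distinct numbers $\kappa_1,\dots,\kappa_d$ close to $1$, and put $n_i=1+\kappa_i$. For each $w\in W$ there is a unique $y=y(w)\in\Delta$ such that $(y_i^{n_i})_i$ is proportional to $w$. We shall construct probability measures $K,K'$ on $\Delta$ with
$$m_K(w)=T_{1/n}\,y(w),\qquad m_{K'}(w)=y(w).\tag{A2}$$

Given these measures, let $\mathcal G$ have two atoms on which $\eta$ has the distributions $K$ and $K'$. Draw the class from $\eta$, and let $\mu=P|\mathcal H$. Then $\zeta$ takes the values $T_{1/n}\,y(\mathbf 1)$ and $y(\mathbf 1)$, so (a) holds. Condition (3) holds for all $w$, with $v$ proportional to $y(w)/y(\mathbf 1)$.

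For $i=1,2$, let $w_i\to0$ with the other weights fixed. Then $v_i$ is of exact order $w_i^{1/n_i}$. Since $n_1\ne n_2$, the function $v$ is not of the form $c\,w^\tau$, and (iii) fails. It remains to construct $K$ and $K'$.

*Step 1: reduction to moments.* For $s\in\mathbb R^d$ near $0$ with $\sum_is_i=0$, put $\sigma=\sum_in_is_i=\sum_i\kappa_is_i$. If $s_1,\dots,s_{d-1}>0$, define
$$\mathcal L[\varphi]=s_1\cdots s_{d-1}\int_{\mathbb R^{d-1}}\varphi(\theta)\,e^{\sum_{i<d}s_i\theta_i}\,d\theta.$$

Substitute $\theta_i=n_i\log y_i-n_d\log y_d$. The Jacobian determinant is $\prod_{i\le d}(n_i/y_i)\cdot\sum_{i\le d}y_i/n_i$, and the exponential becomes $\prod_{i\le d}y_i^{n_is_i}$. Dirichlet's integral then gives
$$\mathcal L\bigl[(T_{1/n}\,y)_d\bigr]=\frac{\prod_i\Gamma(1+n_is_i)}{\Gamma(1+\sigma)},\qquad\mathcal L[y_d]=\frac{\prod_i\Gamma(1+n_is_i)}{\Gamma(2+\sigma)}.$$
The second formula uses $n_d\sum_{k<d}s_k+1+n_ds_d=1$. The first formula with all $n_i=1$, followed by a translation of $\theta$, gives
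$$\mathcal L[(T_wp)_d]=\prod_i\Gamma(1+s_i)\,p_i^{-s_i}.$$

It therefore suffices to find $K$ and $K'$ such that, for all small $s$ with $\sum_is_i=0$,
$$\int\prod_ip_i^{-s_i}\,K(dp)=\chi(s):=\frac1{\Gamma(1+\sigma)}\prod_i\frac{\Gamma(1+n_is_i)}{\Gamma(1+s_i)},\qquad\int\prod_ip_i^{-s_i}\,K'(dp)=\frac{\chi(s)}{1+\sigma}.\tag{A3}$$
Indeed, uniqueness of Laplace transforms then gives the last component of both identities in (A2). The other components follow by relabelling the classes.

*Step 2: an auxiliary density.* Let $D$ be uniformly distributed on $\Delta$, and put $Y_i=\kappa_i\log D_i-\kappa_d\log D_d$ for $i<d$. Then
$$E\bigl[e^{\sum_{i<d}s_iY_i}\bigr]=\chi_0(s)\prod_{k=1}^{d-1}\Bigl(1+\frac\sigma k\Bigr)^{-1},\qquad\chi_0(s)=\frac{\prod_i\Gamma(1+\kappa_is_i)}{\Gamma(1+\sigma)}.$$

Expressed in terms of $D$, the density $f$ of $Y$ is proportional to $\lambda\prod_iD_i$, where $\lambda=(\sum_iD_i/\kappa_i)^{-1}$. Let $\partial$ denote differentiation with respect to $Y$ in the direction $(\kappa_i-\kappa_d)_{i<d}$. Then $\partial D_i=D_i(1-\lambda/\kappa_i)$.

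By induction, for $k\ge1$ the quotient $\partial^kf/f$ is a polynomial in $D$, $\lambda$ and $1/\kappa$. It vanishes on $\Delta$ if all $\kappa_i=1$. So it is uniformly small on $\Delta$ if the $\kappa_i$ are close to $1$, and for $\kappa_i$ close enough to $1$ we have
$$\tilde f=\prod_{k=1}^{d-1}(1-\partial/k)\,f>0.$$

The bounds $|\partial^kf|\le\text{const}\cdot f$ justify integration by parts. Each operator $1-\partial/k$ therefore multiplies the moment generating function by $1+\sigma/k$. Hence $\tilde f$ is the density of a random vector $\tilde Y$ with moment generating function $\chi_0$. Put $\tilde Y_d=0$.

*Step 3: the two measures.* A $(1/n_i)$-stable variable $V$ satisfies $E[V^{-t}]=\Gamma(1+n_it)/\Gamma(1+t)$ for $t>-1/n_i$. By Kanter's representation [18], it has the distribution of $Z_i\,\varepsilon^{-\kappa_i}$, where $Z_i>0$ and $\varepsilon$ is an independent standard exponential variable. Thus, for small $|t|$,
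$$E[Z_i^{-t}]=\frac{\Gamma(1+n_it)}{\Gamma(1+t)\,\Gamma(1+\kappa_it)}.$$

Take $Z_1,\dots,Z_d$, $\tilde Y$ and $\varepsilon$ independent. Let $K$ and $K'$ be the distributions of the vectors $(Z_ie^{-\tilde Y_i})_i$ and $(Z_ie^{-\tilde Y_i+\kappa_i\varepsilon})_i$, each normalised to sum to one. The normalisation cancels in (A3) because $\sum_is_i=0$. Since $E[e^{-\sigma\varepsilon}]=1/(1+\sigma)$, both identities in (A3) hold. □

### B.2. Proof of Theorem 3

*Step 1: a finite system of equations.* For $u\in\mathcal U$ we have $E_\mu[u\mid\mathcal G]=0$. Therefore
$$M(u,w)=E_\mu[(1+u)\,T_w\eta\mid\mathcal G]$$
is the left-hand side of (3) for the feature distribution of $Q^u$.

With $a=w/w^0$, we have $(T_w\eta)_i=\xi_i\,a_i/\langle a,\xi\rangle$. Locally in $w$ and uniformly in $\xi$, the factor $a_i/\langle a,\xi\rangle$ is bounded away from zero, and it is bounded together with each of its derivatives in $w$. Moreover, $E_\mu[(1+u)\xi_i\mid\mathcal G]=z_i$. Hence
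$$\Lambda(u,w)=\Bigl(\log\frac{M_i(u,w)}{z_i}-\log\frac{M_d(u,w)}{z_d}\Bigr)_{i<d}$$
is a continuously differentiable map from $\mathcal U\times W$ into $L^\infty(\Omega,\mathcal G,\mu)^{d-1}$. Define
$$F(u,w)=\bigl(E_\mu[\Lambda\mid G_1]-E_\mu[\Lambda\mid G_3],\ E_\mu[\Lambda\mid G_2]-E_\mu[\Lambda\mid G_3]\bigr)\in\mathbb R^{2(d-1)}.$$
If $w$ survives for the feature distribution of $Q^u$, then $\Lambda(u,w)$ is almost surely constant, and so $F(u,w)=0$.

*Step 2: for $w\ne w^0$, the derivative of $F$ with respect to $u$ is surjective.* Suppose that $(\lambda,\lambda')\in\mathbb R^{2(d-1)}$ annihilates its range. Put $\lambda_d=-\sum_{i<d}\lambda_i$ and
$$X=\sum_{i\le d}\frac{\lambda_i}{M_i}\,(T_w\eta)_i.$$
Then $E_\mu[\dot u\,X]=0$ for every $\dot u\in\mathcal V$ that vanishes outside $G_1$.

The matrix $E_\mu[\xi\xi^\top\mid\mathcal G]$ is almost surely invertible on $G_1$. Otherwise, the square of a non-zero linear form would vanish $K_\omega$-almost everywhere. On $G_1$, define
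$$\gamma=E_\mu[\xi\xi^\top\mid\mathcal G]^{-1}E_\mu[X\xi\mid\mathcal G].$$

For $k\in\mathbb N$, let $G=G_1\cap\{|\gamma|+\sum_i1/M_i\le k\}$ and $\dot u=\mathbf 1_G\,(X-\langle\gamma,\xi\rangle)$. Then $\dot u\in\mathcal V$, and $E_\mu[\dot u^2]=E_\mu[\dot u\,X]=0$. Letting $k\to\infty$ gives $X=\langle\gamma,\xi\rangle$ on $G_1$.

Thus, for almost every $\omega\in G_1$ and $K_\omega$-almost every $p$,
$$\langle w^0,p\rangle\sum_i\frac{\lambda_i}{M_i(\omega)}\,w_ip_i=\langle w,p\rangle\sum_i\gamma_i(\omega)\,w_i^0p_i.$$
By the hypothesis on $K_\omega$, this is an identity of polynomials in $p$.

The linear form $\langle w,p\rangle$ is not proportional to $\langle w^0,p\rangle$, so it divides the other factor on the left. This means that $\lambda_i=t\,M_i(\omega)$ for all $i$ and some number $t$. Summing over $i$ gives $t=0$, and hence $\lambda=0$. The same argument on $G_2$ gives $\lambda'=0$.

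*Step 3: counting dimensions.* For a compact set $C\subset W\setminus\{w^0\}$, the set
$$\mathcal N_C=\{u\in\mathcal U:F(u,w)=0\text{ for some }w\in C\}$$
is relatively closed. We show that it has empty interior.

Fix $u\in\mathcal U$. By Step 2, continuity and compactness, there is a finite-dimensional subspace $\mathcal E\subset\mathcal V$ such that $(e,w)\mapsto F(u+e,w)$ is a submersion on a neighbourhood of $\{0\}\times C$ in $\mathcal E\times W$. Its zero set in this neighbourhood is empty or a $C^1$ manifold of dimension
$$\dim\mathcal E+(d-1)-2(d-1)<\dim\mathcal E.$$
The projection of the zero set to $\mathcal E$ is therefore a Lebesgue null set. Hence there are arbitrarily small $e\in\mathcal E$ with $u+e\notin\mathcal N_C$.

Exhaust $W\setminus\{w^0\}$ by countably many compact sets $C$. By Baire's theorem, the complement of the union of the corresponding sets $\mathcal N_C$ is a dense $G_\delta$ subset of $\mathcal U$. For each $u$ in this complement, $w^0$ is the only surviving weight, so $Q^u$ is identified.

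If $\mathcal H$ is finite, then $\mathcal V$ is finite-dimensional. The same count of dimensions applies directly to $F$ on $\mathcal U\times(W\setminus\{w^0\})$ and shows that the exceptional $u$ form a null set. □
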